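# K-User Interference Channels with Half-Duplex Source Cooperation: Generalized Degrees of Freedom under Strong Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-band, half-duplex source cooperation is studied for the $K$-user Gaussian interference channel. The direct, interfering and cooperation links have SNR exponents $1$, $\alpha$ and $\beta$. All results hold for almost every choice of constant channel coefficients.

For $\alpha=1$ and $\beta\ge3$, each user can get $1-1/\beta$ generalized degrees of freedom (GDoF), however large $K$ is. For $K\ge4$, no scheme improves on this by more than $(\beta-1)^{-(\beta-1)}$, even with adaptive listening, and the value is exact if also $K\le(\beta-1)(\beta-3)$. After rescaling by $\alpha$, the same holds for $\alpha>1$ and $\beta\ge5\alpha$. For $\alpha<1$, we give bounds uniform in $K$ when $\beta\ge4$, and the exact value when $\beta\ge K\ge4$. For $\alpha=1$, $K\ge4$ and a fixed number of at most $K/2$ listeners per slot, we find the exact GDoF for every $\beta\ge1$.

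## I. Introduction

Interference and cooperation have a common origin: a wireless signal reaches nodes for which it was not meant. In a network of $K$ pairs with generic links of comparable strength, separate sources get half a degree of freedom each [2], [3]. Sources acting as a single antenna array get one each. The question is how much of this gain remains after the array has been paid for.

Wu, Prabhakaran, Viswanath and Wang [1] made the price explicit through two requirements, which we adopt.

- *In-band cooperation.* Everything the sources tell each other travels over the band that carries the data.
- *Half-duplex operation.* A source must fall silent in order to listen.

For two users with symmetric gains, they found the sum capacity within a constant. Their sources share parts of their messages and then beamform. Sharing messages with everyone does not scale, since a single antenna would have to receive $K-1$ of them.

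The constant-gap results for full-duplex sources [4], conferencing sources [5] and half-duplex causal cognition [6] also concern two users. For $K$ users, cooperation brings no degrees of freedom when all links have the same exponent [7]. Ntranos, Maddah-Ali and Caire [8] and Kananian, Maddah-Ali and Khalaj [9] trade degrees of freedom against the load on an out-of-band backhaul. Hierarchical cooperation [10] is in-band, but its analysis gives a scaling exponent in $K$ and does not resolve constant factors.

This paper treats the model of [1] for $K\ge3$ users, at the level of GDoF and for almost all coefficients. There are three scenarios.

- With strong interference ($\alpha=1$ and $\beta\ge3$, or $\alpha>1$ and $\beta\ge5\alpha$), forming the array costs at most a fraction $\alpha/\beta$ of its GDoF, for every $K$. For $K\ge4$ this is optimal up to an error that decays faster than exponentially in $\beta/\alpha$, uniformly in $K$. The error is zero for $K$ up to about $(\beta/\alpha)^2$.
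- With $\alpha=1$, $K\ge4$ and a fixed number of at most $K/2$ listeners, we obtain the exact GDoF for all $\beta\ge1$. The gain over no cooperation can be made linear in $K$ as soon as $\beta>3/2$.
- With weak interference, the cost per user is $\alpha/\beta$ to first order as $\beta\to\infty$, again uniformly in $K$.

We do not settle unrestricted schedules at small $\beta$, and we obtain only bounds for $K=3$.

In our main scheme a source need not decode any other message. It receives just the linear combination that it will have to transmit. As in [1], cooperation signals are placed below the noise floor of the destinations, and the problem is reduced to a virtual channel. Ours is a linear deterministic model [11] over a field of rational functions, in which the designer may *choose* the channel matrix of each slot. The reduction builds on real interference alignment [3] and its use for computation [13]. Matching one channel matrix to another is an idea from ergodic alignment [12] and aligned network diagonalization [14].

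The converse must allow the listening pattern to depend on the messages. It combines a causal information balance, in the spirit of [15], with a Brascamp–Lieb inequality [16], [17].

Sections II and III state the problem and the results. Sections IV and V give the general coding tools and the upper bound. Sections VI–VIII apply them to the three scenarios. The longer proofs are in the appendices.

## II. Problem Statement

Source $j\in[K]=\{1,\dots,K\}$ has a message $W_j$ for destination $j$. The messages are independent and uniform. In slot $k$, the sources in a set $T_k$ transmit and the others listen, with $X_{jk}=0$ for $j\notin T_k$. Destination $j$ and source $j$ receive, respectively,

$$
\begin{aligned}
Y_{jk}&=P^{1/2}h_{jj}X_{jk}+P^{\alpha/2}\sum_{u\ne j}h_{ju}X_{uk}+N_{jk},\\
Z_{jk}&=\Big(P^{\beta/2}\sum_{u\ne j}g_{ju}X_{uk}+N'_{jk}\Big)1_{j\notin T_k}.
\end{aligned}
$$

The noises are i.i.d. $\mathcal{CN}(0,1)$, and $\alpha>0$. The complex coefficients $h,g$ are known to all nodes and depend on neither $k$ nor $P$. Each source has average power at most one.

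Source $j$ decides whether to listen, and what to send, as a function of $(W_j,Z_j^{k-1})$. Destination $j$ estimates $W_j$ from $Y_j^n$. The sum capacity $C_{\rm sum}(P)$ is defined with vanishing error probability. The *GDoF per user* is

$$
d=\lim_{P\to\infty}\frac{C_{\rm sum}(P)}{K\log P}.
$$

Lower bounds on $d$ refer to the lower limit, and upper bounds to the upper limit.

We write $t$ for the number of transmitters in a slot and call $\ell=K-t$ the *order* of the slot. Throughout,

$$
m=\max(1,\alpha),\qquad \beta\ge m,\qquad \gamma=\frac{\beta-m}{\alpha}.
$$

"Almost all" refers to Lebesgue measure on $(h,g)$. The proofs apply equally if $g$ is constrained to be symmetric.

## III. Results

### A. The Strong Interference Case

For $\alpha\ge1$ we have $\gamma+1=\beta/\alpha$.

**Theorem III.1.** *Let $K\ge3$. Assume that $\alpha=1$ and $\beta\ge3$, or that $\alpha>1$ and $\beta\ge5\alpha$. Put*

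$$
M=\min(\lfloor\gamma\rfloor,K-1),\qquad \eta=\frac1{1+\gamma+\dots+\gamma^{M-1}}.
$$

*Then, for almost all coefficients,*

$$
1-\frac1{\gamma+1}\ \le\ \frac d\alpha\ \le\ 1-\frac1{\gamma+1+\eta}. \tag{1}
$$

*If $4\le K\le\max\{2\gamma,\gamma(\gamma-2)\}$, then*

$$
d=\alpha\Big(1-\frac\alpha\beta\Big). \tag{2}
$$

*For every $K\ge4$, $d/\alpha$ exceeds the lower bound in (1) by at most $\gamma^{-\gamma}$.*

The following values are for $\alpha=1$ and hold for every $K\ge4$.

| $\beta$ | Lower bound | Upper bound | Lower bound exact for |
|---|---|---|---|
| 3 | 2/3 | 0.7 | $K=4$ |
| 4 | 3/4 | 0.75472 | $K\le6$ |
| 5 | 4/5 | 0.80047 | $K\le8$ |
| 6 | 5/6 | 0.83337 | $K\le15$ |
| 12 | 11/12 | $11/12+10^{-11}$ | $K\le99$ |

For two users and strong cooperation, the result of [1] evaluates to $\alpha(1-\alpha/(\beta+1))$. Thus (2) is the two-user value with $\beta$ lowered by one. Two users do better because a source that transmits while its partner listens is alone on the air and needs no help.

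### B. The Case of a Fixed Number of Listeners

Let $d_\ell$ be the GDoF per user when every slot must have order $\ell$. The identity of the listeners may vary.

**Theorem III.2.** *Let $K\ge4$, $\alpha=1$, $\beta\ge1$, $0\le\ell\le K/2$ and $t=K-\ell$. For almost all coefficients,*

$$
Kd_\ell=t\,\min\Big\{1,\ \frac{K+(\beta-1)\ell}{K+t}\Big\}. \tag{3}
$$

*If the order may vary but never exceeds $K/2$, and $\beta\ge3$, the GDoF per user is exactly $1-1/\beta$.*

Put $p=\ell/K$ in (3) and maximize over $p$. Orders above $K/2$ give less than $1/2$ by the cut-set bound, so

$$
\lim_{K\to\infty}\max_\ell d_\ell=
\begin{cases}
1/2,&1\le\beta\le\frac32,\\[2pt]
3\beta-2-2\sqrt{(\beta-1)(2\beta-1)},&\frac32\le\beta\le\frac{3+\sqrt5}2,\\[2pt]
1-1/\beta,&\beta\ge\frac{3+\sqrt5}2.
\end{cases}
$$

The maximizers are $p=0$, $p=2-\sqrt{2+1/(\beta-1)}$ and $p=1/\beta$, respectively.

### C. The Weak Interference Case

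For $\alpha<1$ we have $\gamma=(\beta-1)/\alpha$.

**Theorem III.3.** *Let $K\ge3$, $0<\alpha<1$ and $\beta\ge4$. For almost all coefficients,*

$$
1-\frac1\gamma\ \le\ d\ \le\ 1-\frac1{\gamma+2}.
$$

*If $\beta\ge K\ge4$, then $d=1-1/(\gamma+1)$.*

The upper bound is the two-user value from [1]. The exact formula is the two-user value with $\beta$ lowered by $\alpha$.

## IV. Achievability

### A. The Virtual Channel

Let $\mathbb F=\mathbb Q(\theta_1,\dots,\theta_r)$, with as many indeterminates as needed. A family of elements of $\mathbb F$ is *generic* if it is algebraically independent over $\mathbb Q$. Matrices and linear forms are generic if their coefficients, taken together, are.

Split a generic family into two parts. Apply to the second part an invertible affine map whose coefficients are rational functions of the first. The new family generates the same field, so it is again generic. In particular, any $t$ members of a generic collection of forms on $\mathbb F^t$ are a basis, and the coordinates of the other members in that basis are generic.

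Fix a small $\delta>0$ such that $s_1=(m-1)/\delta$ and $s_2=(m-\alpha)/\delta$ are integers. This is possible because one of them is zero. Put

$$
n_D=\lfloor m/\delta\rfloor-1,\qquad n_I=n_D-s_2,\qquad n_C=\lfloor\beta/\delta\rfloor-1.
$$

In a slot of the *virtual channel* with transmitters $T$ and listeners $L$, each $j\in T$ sends layers $x_j^{(1)},\dots,x_j^{(n_C)}\in\mathbb F$. Inputs of listeners, and layers with index $i\le0$, are zero. The slot has two parts.

1. *The data part* consists of the layers $i\le n_D$. The designer chooses a $[K]\times T$ matrix $\hat H$ and an $L\times T$ matrix $\hat G$ that are jointly generic. Let $\hat A$ be $\hat H$ with the entries $\hat h_{jj}$ replaced by zero. The listeners get $\hat Gx^{(i)}$, and destination $j$ gets
$$
y_j^{(i)}=\hat h_{jj}x_j^{(i-s_1)}+\big(\hat Ax^{(i-s_2)}\big)_j, \tag{4}
$$
where the first term is absent for $j\in L$.
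2. Each layer $i>n_D$ is an *exchange*. The designer chooses a generic $L\times T$ matrix $\hat G^{(i)}$, and the listeners get $\hat G^{(i)}x^{(i)}$. An exchange of order $\ell$ counts as $\ell$ *receptions*.

Matrices of different data parts and exchanges may be algebraically related in any way. Entries that we leave unspecified are new indeterminates.

A *linear scheme* has finitely many slots and a fixed schedule. Each source sends $\mathbb F$-linear functions of its message symbols and of what it heard in earlier slots. Each destination recovers its message symbols linearly.

**Theorem IV.1.** *If a linear scheme delivers a total of $S$ symbols in $N$ slots, then $Kd\ge\delta S/N$ for almost all coefficients, with the same schedule.*

The proof is in Appendix A.

### B. Computing over the Exchanges

Fix $\ell$ with $t=K-\ell\ge2$, and generic forms $\xi_j,\zeta_j$, $j\in[K]$, on $\mathbb F^t$. A *job* of type $(\ell,b)$ has a partition $[K]=B\cup R\cup O$ with $|B|=b$ and $|R|=\ell$.

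At the start, each of the $t$ sources in $B\cup O$ holds one arbitrary symbol. Let $v\in\mathbb F^t$ be the unique vector for which these symbols are $\zeta_j(v)$ for $j\in B$ and $\xi_j(v)$ for $j\in O$. The job is complete when every source $j$ knows $\xi_j(v)$. Exactly $\ell+b$ sources lack this value, and one reception each suffices.

**Lemma IV.1.** *Jobs of type $(\ell,b)$ can be completed in finite batches at either of the following costs per job:*

*(i) if $\ell\ge1$, $\ell+b$ receptions of order $\ell$;*

*(ii) if $b\ge\ell+1$, $\ell$ receptions of order $\ell$ and $b$ receptions of order $\ell+1$.*

*If $0<b<\ell$, the partitions are those chosen in the proof. Otherwise the jobs of a batch share one arbitrary partition, and $\zeta_j$ is needed only for $j\in B$.*

*Proof.* For each job with $\ell\ge1$, first run one exchange in which $R$ listens and the others send the symbols they hold. Choose the matrix that expresses $(\xi_j)_{j\in R}$ in the basis of the senders' forms. It is generic. Now every $j\notin B$ knows $\xi_j(v)$, which finishes the case $b=0$.

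Let $\ell'=\ell$ in case (i) and $\ell'=\ell+1$ in case (ii). Suppose first that $b\ge\ell'$. Take $\ell'$ jobs with the same partition and vectors $v_1,\dots,v_{\ell'}$. Arrange $B$ on a cycle. For $u=1,\dots,b$, run an exchange whose listeners are the $u$th window of $\ell'$ consecutive members of $B$. Put $\bar v_u=\sum_iu^{i-1}v_i$. A sender in $B$ sends $\zeta_j(\bar v_u)$, and a sender outside $B$ sends $\xi_j(\bar v_u)$.

Consider a listener $j$. In case (i), the senders' $t$ forms are a basis. In case (ii), their $t-1$ forms together with $\zeta_j$ are a basis. Expand $\xi_j$ in this basis, and take the coefficients of the senders' forms as row $j$ of the matrix. None of these bases contains the form $\xi$ of any listener, so the matrix is generic.

Since $j$ knows $\zeta_j(\bar v_u)$, it obtains $\xi_j(\bar v_u)$ in both cases. It listens for $\ell'$ values of $u$ and solves a Vandermonde system for all the $\xi_j(v_i)$. This takes $b\ell'$ receptions for $\ell'$ jobs.

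The remaining case is (i) with $0<b<\ell$. Arrange a set $L$ of $\ell$ sources on a cycle, and take $\ell$ jobs whose sets $B$ are its windows of length $b$. Their sets $R$ are arbitrary. For $u=1,\dots,b$, put $\bar v_u=\sum_ii^{u-1}v_i$. The sources outside $L$ send $\xi_j(\bar v_u)$, through the generic matrix that gives $\xi_j(\bar v_u)$ to each $j\in L$. Each $j\in L$ lacks exactly $b$ of the values $\xi_j(v_i)$ and receives $b$ Vandermonde equations for them. This takes $b\ell$ receptions for $\ell$ jobs. ∎

### C. Achievability for the Half-Duplex Channel

Consider a finite causal list of data parts and exchanges. Suppose that, for each order, there are at most $n_C-n_D$ times as many exchanges as data parts.

Concatenate the $K!$ relabelings of the list, so that this inequality holds for each listener set separately. Run many copies of the result, performing operation $a$ of copy $f$ in period $f+a$. The operations of one period belong to different copies and do not depend on each other. Its exchanges therefore fit below its data parts. The loss in the first and last periods is negligible.

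Since $(n_C-n_D)/n_I\to\gamma$ as $\delta\to0$, we may use the following rule.

> **Budget rule.** Each data part of order $\ell$ supplies $\gamma\ell n_I$ receptions of order $\ell$.

Rounding errors, including those from irrational time fractions, are absorbed by a vanishing fraction of empty data parts.

Call a data part *full* if it delivers $tn_D$ message symbols. Since $\delta n_D\to m$, full data parts of mean order $\ell^*$ achieve

$$
Kd\ge m(K-\ell^*), \tag{5}
$$

provided the budget is respected.

**Lemma IV.2.** *Let $\gamma\ge1$, let $b(\cdot)$ be affine and nonincreasing, and let $\ell^*>0$ solve $\gamma\ell^*=\ell^*+b(\ell^*)$. Suppose that, for $\ell\in\{\lfloor\ell^*\rfloor,\lceil\ell^*\rceil\}$, a full data part of order $\ell$ can be prepared by $n_I$ jobs of type $(\ell,b(\ell))$. If $\ell^*$ is not an integer, suppose also that $b(\lfloor\ell^*\rfloor)\ge\lfloor\ell^*\rfloor+1$. Then (5) holds.*

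*Proof.* Form each batch from corresponding jobs of different data parts. If $\ell^*$ is an integer, use option (i) of Lemma IV.1.

Otherwise, mix the orders $\ell=\lfloor\ell^*\rfloor$ and $\ell+1$ with mean $\ell^*$. Data parts of order $\ell+1$ use option (i) and have a surplus. For order $\ell$ we have $\ell\le\gamma\ell\le\ell+b(\ell)$. A mixture of (i) and (ii), or (ii) alone if $\ell=0$, therefore uses exactly the supply of order $\ell$. Supply minus demand is affine in the order and vanishes at $\ell^*$. Hence the surplus of order $\ell+1$ covers the rest. ∎

A simpler scheme suffices when one listener is enough.

**Lemma IV.3.** *If $\alpha\ne1$ and $\gamma\ge K-1$, then $d\ge m\gamma/(\gamma+1)$ for almost all coefficients.*

*Proof.* Use orders $0$ and $1$ with mean $\ell^*=K/(\gamma+1)$. We make $y_j^{(i)}$ in (4) equal to a message symbol $w_j^{(i)}$ for every $j\in T$. For $\alpha<1$ this means

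$$
x_j^{(i)}=\hat h_{jj}^{-1}\Big(w_j^{(i)}-\big(\hat Ax^{(i-s_2)}\big)_j\Big). \tag{6}
$$

For $\alpha>1$ it means $x^{(i)}=\hat A_{TT}^{-1}\big(w_j^{(i)}-\hat h_{jj}x_j^{(i-s_1)}\big)_{j\in T}$. The inverse exists because $t\ge2$.

Either recursion has $n_I$ steps in which each transmitter needs one linear combination of symbols held by the others. An exchange of order one delivers any such combination, since the senders can scale their inputs. The mean demand is $(K-\ell^*)n_I$, which equals the supply $\gamma\ell^*n_I$. ∎

## V. An Upper Bound

Call $\lambda$ *admissible* if $0<\lambda\le K-1$ and, when $K=3$, $\lambda$ is an integer. Define

$$
\psi_\lambda(t)=\max(K,\lambda t)+\gamma\min(K-t,\lambda t).
$$

**Theorem V.1.** *Let $K\ge3$ and $\beta\ge m$. For almost all $h$ and every $g$, the following holds. If $D$ is a limit point of $C_{\rm sum}(P)/\log P$, there is a random variable $t\in\{0,\dots,K\}$, with mean $\tau$, such that*

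$$
D\le m\tau \tag{7}
$$

*and, for all admissible $\lambda$,*

$$
(1+\lambda)D\le(1+\lambda)(m-\alpha)\tau+\alpha\,\mathbb E\psi_\lambda(t). \tag{8}
$$

*If the number of transmitters per slot is restricted, $t$ obeys the same restriction.*

The proof is in Appendix B. The minimum in $\psi_\lambda$ reflects two limits on the cooperation in a slot: the number of sources that listen, and the number that speak.

## VI. The Strong Interference Case

### A. Coding Scheme

Take $b(\ell)=K-2\ell$, so that $|O|=\ell$ and $\ell^*=K/(\gamma+1)$. The messages of a data part belong to $B\cup O$, but its transmitters are $T=B\cup R$. The destinations of the listening sources are served, while the sources in $R$ act purely as relays. Every reception in a job then produces a needed channel input.

**The case $\alpha=1$.** Here $n_I=n_D$. Run one job for each layer, starting from fresh message symbols. Each $j\in T$ then sends $\xi_j(v)$.

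Choose $\hat H$ so that destination $j$ receives $\zeta_j(v)$ if $j\in T$, and $\xi_j(v)$ if $j\in O$. This matrix expresses $K$ of the generic forms in the basis $(\xi_j)_{j\in T}$, so it is generic. Every destination in $B\cup O$ gets its own symbol, and the data part is full. The construction works for every $\ell\le K/2$.

For $\beta\ge3$ we have $\ell^*\le K/3$, and hence $\lceil\ell^*\rceil\le K/2$. If $\ell^*$ is not an integer, then $3\lfloor\ell^*\rfloor<K$, so $b(\lfloor\ell^*\rfloor)\ge\lfloor\ell^*\rfloor+1$. Lemma IV.2 gives the lower bound in (1).

**The case $\alpha>1$.** Now $\gamma\ge4$, so Lemma IV.3 covers $K\le5$. For $K\ge6$, the orders in use satisfy $\ell\le\lceil K/5\rceil\le K/3$. Thus $b\ge\max(2,\ell)$.

Let the entries of $\hat H$ and the elements $\sigma_j$, $j\in B$, be indeterminates. Define forms in $x\in\mathbb F^T$ by

$$
\begin{aligned}
\zeta_j&=(\hat Ax)_j,\quad \xi_j=x_j+\sigma_j\zeta_j &&(j\in B),\\
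\xi_j&=x_j &&(j\in R),\\
\xi_j&=(\hat Ax)_j &&(j\in O).
\end{aligned}
$$

Run the jobs for layers $i=1,\dots,n_D$ in turn. Source $j\in O$ starts with a message symbol $w_j^{(i)}$. Source $j\in B$ starts with $w_j^{(i)}-\hat h_{jj}x_j^{(i-s_1)}$, which it knows from an earlier job. Let $x^{(i)}$ be the vector these symbols determine. After the job, each $j\in T$ knows $x_j^{(i)}$. By (4), every destination in $B\cup O$ receives $w_j^{(i)}$.

It remains to check that the forms can be taken generic. We first show that the off-diagonal entries of $\hat A_{BB}^{-1}$ are generic. Let $A_0$ be the $b\times b$ matrix with zero diagonal and ones elsewhere. It is invertible because $b\ge2$. The derivative of inversion at $A_0$, in a direction $E$ with zero diagonal, is $-A_0^{-1}EA_0^{-1}$. If this equals $\operatorname{diag}(c)$, then $E=-A_0\operatorname{diag}(c)A_0$, whose diagonal is $-A_0c$. So $c=0$ and $E=0$. The map between off-diagonal entries therefore has a nonzero Jacobian, which proves the claim.

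The forms $(\zeta_B,\xi_R)=\Gamma x$ are a basis. In this basis, $\xi_B$ and $\xi_O$ have coordinates

$$
\big[\hat A_{BB}^{-1}+\operatorname{diag}(\sigma),\ -\hat A_{BB}^{-1}\hat A_{BR}\big]
\qquad\text{and}\qquad \hat A_{OT}\Gamma^{-1}.
$$

Adjoining $\sigma$, $\hat A_{BR}$ and $\hat A_{OT}$ in turn shows that these coordinates are jointly generic. Substitute $x=\Xi v$, where $\Xi$ is a matrix of new indeterminates. The forms are then generic as forms in $v$, and Lemma IV.2 applies as before.

### B. Converse

Here $m=\alpha$ and $\gamma\ge2$. With $\ell=K-t$,

$$
\psi_\lambda(t)=\lambda t+\gamma\ell+(K-\lambda t)^+-\gamma\big(K-(\lambda+1)t\big)^+.
$$

Average (8) over $\lambda=1,\dots,M$ with weights $\eta\gamma^{\lambda-1}$, which sum to one. The last two terms telescope to

$$
\eta\Big(K-t-\gamma^M\big(K-(M+1)t\big)^+\Big)\le\eta\ell.
$$

Let $\bar\lambda\le M\le\gamma$ be the weighted mean of $\lambda$. Then

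$$
(1+\bar\lambda)\frac D\alpha\le\bar\lambda\tau+(\gamma+\eta)(K-\tau). \tag{9}
$$

The right side is nonincreasing in $\tau$, and $\tau\ge D/\alpha$ by (7). Hence $D/\alpha\le K(\gamma+\eta)/(\gamma+1+\eta)$, which is the upper bound in (1).

For (2), let $K\ge4$, and suppose that an integer $q\ge2$ satisfies

$$
K/q\le\gamma,\qquad \gamma q(q-1)\le(\gamma-1)K. \tag{10}
$$

Then $\lambda=K/q$ is admissible, and

$$
\psi_\lambda(t)\le\lambda t+\gamma\ell\qquad\text{for all }t\in\{0,\dots,K\}. \tag{11}
$$

For $t\ge q$ this is immediate. For $t\le q-1$, we have

$$
\psi_\lambda(t)-\lambda t-\gamma\ell\le\gamma t-(\gamma-1)(K-\lambda t)\le\gamma(q-1)-(\gamma-1)K/q\le0.
$$

So (9) holds with $\bar\lambda=K/q\le\gamma$ and with $\eta$ replaced by zero, and (2) follows.

If $4\le K\le2\gamma$, then $q=2$ satisfies (10). If $2\gamma<K\le\gamma(\gamma-2)$, take $q=\lceil K/\gamma\rceil$. Then $q-1<K/\gamma$ and $q<\gamma-1$, so (10) holds again.

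Finally, for $K\ge4$, either (2) holds or $K>2\gamma$. In the latter case $M=\lfloor\gamma\rfloor$, and the gap in (1) is at most $\eta/\gamma^2\le\gamma^{-\lfloor\gamma\rfloor-1}\le\gamma^{-\gamma}$. This proves Theorem III.1. ∎

## VII. The Case of a Fixed Number of Listeners

### A. Coding Scheme

Let $\alpha=1$. We first achieve a sum GDoF of $Kt/(K+t)$ without exchanges, using only what the listeners overhear in the data parts. All $n_D$ layers are treated alike, so we describe one. Let $\xi_j,\zeta_j$ be generic forms on $\mathbb F^t$.

In slots $k=1,\dots,K$, let $T_k$ be the $k$th cyclic window of $t$ sources. Each $j\in T_k$ sends a fresh symbol $w_{jk}$. Define $v_k$ by $\xi_j(v_k)=w_{jk}$ for $j\in T_k$. Choose the matrices so that listener $j$ hears $\xi_j(v_k)$ and destination $j$ receives

$$
\zeta_j(v_k)+1_{j\in T_k}\,w_{jk}. \tag{12}
$$

They are jointly generic. After these slots, every source $j$ knows $\xi_j(v_k)$ for every $k$.

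In $t$ further slots, indexed by $u$, put $\bar v_u=\sum_kk^{u-1}v_k$. Any $t$ sources send $\xi_j(\bar v_u)$, through the generic matrix that gives $\zeta_j(\bar v_u)$ to every destination $j$. Combining this with (12), destination $j$ obtains

$$
\sum_{k:\,j\in T_k}k^{u-1}w_{jk},\qquad u=1,\dots,t,
$$

and recovers its $t$ symbols. Thus $Kt$ symbols per layer are delivered in $K+t$ slots of order $\ell$. For $\ell=0$ this is a form of ergodic alignment [12].

Now give a fraction $f=\min(1,\gamma\ell/t)$ of the slots to the full data parts of Section VI-A, prepared by option (i), and the rest to the scheme above. The demand per slot is $ftn_I\le\gamma\ell n_I$. The sum GDoF is $ft+(1-f)Kt/(K+t)$, which equals the right side of (3).

### B. Converse

When $t$ is constant, (7) gives $D\le t$. Taking $\lambda=K/t$ in (8) gives $(1+K/t)D\le K+\gamma\ell$. This proves (3).

If $t\ge K/2$ always, then $\lambda=2$ gives $3D\le2\tau+\gamma(K-\tau)$. For $\gamma\ge2$, this and (7) imply $D\le K\gamma/(\gamma+1)$. The scheme of Section VI-A attains this value with orders at most $K/2$. This proves Theorem III.2. ∎

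## VIII. The Weak Interference Case

### A. Coding Scheme

Every transmitter now serves its own destination through (6). For each $i\le n_I$, source $j\in T$ must learn $(\hat Ax^{(i)})_j$.

Use a job with $B=T$, $R=[K]\setminus T$ and starting symbols $x_j^{(i)}$. Let $E$ be the generic matrix that expresses $\xi_T$ in the basis $\zeta_T$, and let $\hat A_{TT}$ be its off-diagonal part. After the job, source $j$ knows

$$
\xi_j(v)-E_{jj}x_j^{(i)}=(\hat Ax^{(i)})_j.
$$

Here $b(\ell)=K-\ell$ and $\ell^*=K/\gamma\le K/3$. The orders in use are at most $K/2$, so $b\ge\ell$. Also $b(\lfloor\ell^*\rfloor)\ge\lfloor\ell^*\rfloor+1$. Lemma IV.2 gives $d\ge1-1/\gamma$.

If $\beta\ge K$, then $\gamma\ge K-1$, and Lemma IV.3 gives $d\ge1-1/(\gamma+1)$.

### B. Converse

Taking $\lambda=1$ in (8) gives

$$
2D\le(2-2\alpha-\alpha\gamma)\tau+\alpha K(1+\gamma).
$$

The coefficient of $\tau$ is negative and $\tau\ge D$. Hence $D\le K(\gamma+1)/(\gamma+2)$.

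If $\beta\ge K\ge4$, then $q=2$ satisfies (10). So (11) holds with $\lambda=K/2$, and

$$
(1+\lambda)D\le(1+\lambda-\alpha-\alpha\gamma)\tau+\alpha\gamma K.
$$

The coefficient of $\tau$ is $2+K/2-\alpha-\beta<0$. Hence $D\le K\gamma/(\gamma+1)$. This proves Theorem III.3. ∎

## Appendix A: Proof of Theorem IV.1

Kleinbock [18, Theorem 1.1] proved the following. Let $f=(f_1,\dots,f_n)$ be holomorphic on an open subset of $\mathbb C^r$, with $1,f_1,\dots,f_n$ linearly independent over $\mathbb R$. For almost every $\theta$ and every $\omega>(n-1)/2$, only finitely many $a\in\mathbb Z^n\setminus\{0\}$ admit an $a_0\in\mathbb Z$ with $|a_0+a\cdot f(\theta)|\le\|a\|_\infty^{-\omega}$.

Apply this to monomials, and discard the zeros of nonzero integer polynomials. Almost every $\theta\in\mathbb C^r$ is then *good* in the following sense. For each set of $N_0\ge2$ monomials containing $1$, there is $c>0$ such that

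$$
|\pi(\theta)|\ge c\,A^{-(N_0-1)/2} \tag{13}
$$

for every nonzero integer combination $\pi$ of them whose coefficients are at most $A$ in magnitude.

**Matching the coefficients.** A generic family of $s$ elements of $\mathbb F$ defines a dominant rational map $\varphi$ from $\mathbb C^r$ to $\mathbb C^s$. It is regular and a submersion on a nonempty Zariski open set, whose image contains a nonempty Zariski open set. A submersion is locally a projection. By Fubini's theorem, almost every point of $\mathbb C^s$ therefore has a good preimage.

Consequently, for almost all $(h,g)$, each data part has a good point at which $(\hat H,\hat G)$ equals $(h_{[K],T},g_{L,T})$. Each exchange has a good point at which its matrix equals $g_{L,T}$. Symmetry of $g$ is harmless, since $L$ and $T$ are disjoint. Within a slot, write $\theta^{(i)}$ for the point assigned to layer $i$. It is the same for all $i\le n_D$.

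**Symbols.** Every symbol sent or received in the scheme is a fixed $\mathbb F$-linear combination of message symbols. Let $\Delta\in\mathbb Z[\theta]$ be a common denominator of all the coefficients. Restrict each message symbol to $\Delta\pi$, where $\pi$ has degree less than $\nu$ in each variable and coefficients in $\{1,\dots,A\}$.

Every symbol is then an integer polynomial with degree less than $\nu+c_0$ in each variable and coefficients of magnitude at most $c_0A$. The integer $c_0$ depends only on the scheme. Call this finite set of polynomials $\mathcal P$, and put

$$
N_0=(\nu+c_0)^r,\qquad Q=P^{\delta/2},\qquad A=\lfloor Q^{2/(N_0+2)}\rfloor.
$$

**Transmission.** Source $j$ sends

$$
X_j=\frac{c_1}{A}\sum_{i=1}^{n_C}Q^{1-i}x_j^{(i)}(\theta^{(i)}).
$$

A constant $c_1>0$, independent of $P$, ensures $|X_j|\le1$. If a decoding error produces a symbol outside $\mathcal P$, the source replaces it by zero.

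With probability tending to one, all noises in the $N$ slots have magnitude at most $Q$. On this event, and in the absence of earlier errors,

$$
\frac{Y_j}{c_1P^{m/2}}=\frac1A\sum_{i=1}^{n_D}Q^{1-i}y_j^{(i)}(\theta^{(i)})+O(Q^{-n_D}).
$$

The same holds at a listener for its virtual outputs, with $\beta$ and $n_C$ in place of $m$ and $n_D$.

By (13), the values $\pi(\theta^{(i)})/A$, $\pi\in\mathcal P$, are separated by a constant times $A^{-(N_0+1)/2}$. This is much larger than $1/Q$. For large $P$, each receiver therefore identifies its top layer *as a polynomial*, subtracts it, and continues downward. By induction over the slots, all nodes can carry out the virtual scheme in $\mathbb F$.

**Rate.** Each message symbol carries $\nu^r\log A$ bits, and

$$
\lim_{P\to\infty}\frac{\nu^r\log A}{\log P}=\frac{\delta\nu^r}{N_0+2}.
$$

The right side tends to $\delta$ as $\nu\to\infty$. Repetitions of the scheme form a memoryless interference channel whose error probability per use tends to zero with $P$. By Fano's inequality, independent random outer codes achieve a fraction $1-o(1)$ of these rates. ∎

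## Appendix B: Proof of Theorem V.1

Take $P\ge1$. Constants hidden in $O(\cdot)$ depend only on $K,h,g$ and $\lambda$. Let $[x]$ be a Gaussian integer nearest to $x$, taken coordinatewise, and put $[x]_a=[P^{a/2}x]$.

We use two elementary facts about a complex random variable $U$. First, $H([U])\le\log(1+\mathbb E|U|^2)+O(1)$. Second, if $V$ determines $U$ to within distance $\rho$, then $H([U]\mid V)\le2\log(1+\rho)+O(1)$.

Write $a_jX=\sum_{u\ne j}h_{ju}X_u$ and

$$
G_j=\big([X_j]_m,\ [a_jX]_\alpha\big).
$$

The next lemma, proved in Appendix C, handles a single slot.

**Lemma B.1.** *For almost all $h$, the following holds. Let $\lambda$ be admissible. Let $X\in\mathbb C^K$ take finitely many values and vanish outside a fixed set $T$ of size $t$, and let $p=\mathbb E\|X\|^2$. Then*

$$
(1+\lambda)H([X]_m)\le\sum_jH(G_j)+\Big(\lambda(m-\alpha)t+\alpha(\lambda t-K)^+\Big)\log P+O(\log(2+p)).
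$$

**Removing the noise.** We generate each noisy output by rejection sampling, as in channel simulation [19]. Let its mean be $\mu$. The density of $\mu-[\mu]+N$ is at most six times the $\mathcal{CN}(0,2)$ density. The output can therefore be realized as $[\mu]+V_J$. Here $V_1,V_2,\dots$ are i.i.d. $\mathcal{CN}(0,2)$ proposals, and the first accepted index $J$ is geometric with mean six.

Let $\Omega$ collect the proposals and the uniform variables used in the acceptance tests, drawn independently for all receivers and slots. It is independent of the messages. *All entropies and mutual informations below are conditioned on $\Omega$.*

Given $\Omega$, every signal is a function of the messages and takes finitely many values. Each noisy output and its rounded mean determine each other up to entropy $H(J)=O(1)$.

**The state sequence.** Fix an admissible $\lambda$. Take a code of length $n$ and sum rate $R_{\rm sum}$ that is reliable enough for the Fano terms to be at most $n$. Put $t_k=|T_k|$, $\ell_k=K-t_k$ and $p_k=\mathbb E\|X_k\|^2$. By Jensen's inequality, $\sum_k\log(2+p_k)=O(n)$.

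Let $\chi_k$ be the indicator of the event $\lambda t_k<\ell_k$, and define

$$
U_k=\chi_k[X_k]_\beta,\qquad S_k=(T_k,[X_k]_m,U_k).
$$

Thus $S_k$ records the inputs at the resolution of the destinations. In slots with few transmitters it also records them at the resolution of the listeners.

Since $H(Y_{jk}\mid[X_k]_m)=O(1)$, Fano's inequality gives

$$
nR_{\rm sum}\le H\big([X_1]_m,\dots,[X_n]_m\big)+O(n)\le H(S^n)+O(n). \tag{14}
$$

Conditioning on $T_k$, which has at most $K$ bits of entropy, the first inequality also gives

$$
nR_{\rm sum}\le m\log P\sum_k\mathbb Et_k+O(n). \tag{15}
$$

**A causal balance.** Fix $j$ and put $A_k=(W_j,Y_j^n,Z_j^k)$. Then

$$
H(A_k\mid S^k)\le H(A_{k-1}\mid S^{k-1})-I(A_{k-1};S_k\mid S^{k-1})+H(Z_{jk}\mid S_k).
$$

Both $X_{jk}$ and $Y_{jk}$ are functions of $A_{k-1}$, and $H(A_0)\le H(Y_j^n)+n$ by Fano's inequality. Put

$$
I_k=\sum_jI(X_{jk},Y_{jk};S_k\mid S^{k-1}).
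$$

Summing over $k$ and $j$ gives

$$
\sum_kI_k\le\sum_{j,k}\big(H(Y_{jk})+H(Z_{jk}\mid S_k)\big)+O(n).
$$

Destination $j$ receives at exponent $m$ when source $j$ transmits, and at exponent $\alpha$ otherwise. Given $S_k$, a listener's mean is known to within $O(1)$ if $\chi_k=1$, and to within $O(P^{(\beta-m)/2})$ otherwise. Hence

$$
\sum_kI_k\le\log P\sum_k\mathbb E\big[mt_k+\alpha\ell_k+(\beta-m)\ell_k(1-\chi_k)\big]+O(n). \tag{16}
$$

**New information in one slot.** Let $u_k=H(U_k\mid S^{k-1},T_k,[X_k]_m)$. Then

$$
u_k\le(\beta-m)\,\mathbb E[t_k\chi_k]\log P+O(1). \tag{17}
$$

Expand each term of $I_k$ by the chain rule over the three components of $S_k$.

- The contribution of $T_k$ is nonnegative.
- The variable $G_{jk}$ has entropy $O(1)$ given $(X_{jk},Y_{jk})$, and also given $[X_k]_m$. So $[X_k]_m$ contributes at least $H(G_{jk}\mid S^{k-1},T_k)-O(1)$.
- Coordinate $j$ of $U_k$ is a function of $(X_{jk},T_k)$. So the contributions of $U_k$, summed over $j$, are at least $u_k$.

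It follows that

$$
I_k\ge\sum_jH(G_{jk}\mid S^{k-1},T_k)+u_k-O(1). \tag{18}
$$

Also, $H(S_k\mid S^{k-1})\le H([X_k]_m\mid S^{k-1},T_k)+u_k+K$. Apply Lemma B.1 given each value of $(\Omega,S^{k-1},T_k)$, and average using Jensen's inequality. With (18), this yields

$$
\begin{aligned}
(1+\lambda)H(S_k\mid S^{k-1})\le{}&I_k+\lambda u_k+O(\log(2+p_k))\\
&+\mathbb E\big[\lambda(m-\alpha)t_k+\alpha(\lambda t_k-K)^+\big]\log P.
\end{aligned}
$$

Sum over $k$ and use (14), (16) and (17). Note that $mt_k+\alpha\ell_k=(m-\alpha)t_k+\alpha K$, and that $\ell_k(1-\chi_k)+\lambda t_k\chi_k=\min(\ell_k,\lambda t_k)$. We obtain

$$
(1+\lambda)R_{\rm sum}\le\frac{\log P}n\sum_k\mathbb E\big[(1+\lambda)(m-\alpha)t_k+\alpha\psi_\lambda(t_k)\big]+O(1). \tag{19}
$$

The time-averaged law of $t_k$ does not depend on $\lambda$. Take codes within one bit of capacity along a sequence of powers attaining $D$, and pass to a subsequence on which this law converges. Then (15) and (19) become (7) and (8). ∎

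## Appendix C: Proof of Lemma B.1

We use the entropy form of the Brascamp–Lieb inequality ([16, Theorem 1.15] and [17, Theorem 2.1]). Let $B_j$ be surjective linear maps on $\mathbb R^N$, and let $c>0$. Suppose that $\sum_j\dim B_jV\ge c\dim V$ for every subspace $V$, with equality for $V=\mathbb R^N$. Then there is a finite $C$ such that

$$
c\,h(\tilde X)\le\sum_jh(B_j\tilde X)+C \tag{20}
$$

for every $\tilde X$ with a bounded, compactly supported density.

On $\mathbb C^T$, put $B_jx=(x_j,a_jx)$ for $j\in T$, and $B_jx=a_jx$ for $j\notin T$.

**Lemma C.1.** *Let $t\ge2$ and $(K,t)\ne(3,2)$. For almost all $h$, these maps satisfy the hypotheses of (20) with $c=1+K/t$.*

*Proof.* The maps are surjective when the coefficients are nonzero. Their complex ranks sum to $2t+\ell=K+t$, which gives the required equality.

The function $\phi(V)=\sum_j\dim B_jV-c\dim V$ is submodular on real subspaces, and $\phi(iV)=\phi(V)$. Thus $2\phi(V)\ge\phi(V+iV)+\phi(V\cap iV)$. It therefore suffices to consider complex subspaces, and dimensions below are complex.

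For almost all $h$, any $t$ of the forms $x_j$ ($j\in T$) and $a_j$ ($j\notin T$) are independent. Fix such listener rows. Let $V_0$ be the common kernel of $s\le t-1$ of them. Its dimension is $w=t-s$.

Suppose that $w\ge2$. We claim that, for almost all transmitter rows,

$$
\sum_{j\in T}\dim B_jV\ge\frac{2t}{w}\dim V\qquad\text{for all }V\subseteq V_0. \tag{21}
$$

By averaging, it is enough to prove $\sum_{j\in J}\dim B_jV\ge2\dim V$ for each $J\subseteq T$ of size $w$. The rows $(a_j)_{j\in J}$ for which some $V$ violates this form a Zariski closed set. Indeed, upper bounds on ranks are closed conditions, and projection along a Grassmannian preserves closed sets. So one example without a violation suffices.

Take $a_jx=x_{\pi(j)}$, where $\pi$ is a cyclic permutation of $J$. This respects the zero diagonal. The coordinates in $J$ are a basis of the dual of $V_0$. Hence, for each $V\subseteq V_0$, the coordinates in some $I\subseteq J$ are a basis of the dual of $V$. Then

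$$
\sum_{j\in J}\dim B_jV\ge\sum_{j\in J}|I\cap\{j,\pi(j)\}|=2\dim V.
$$

This proves (21), simultaneously for the finitely many choices of $V_0$.

Now let $V\ne0$ have dimension $v$. Take $V_0$ to be the common kernel of all the listener rows that vanish on $V$. The other $\ell-s$ listener rows contribute one dimension each. If $w\ge2$, then

$$
\sum_j\dim B_jV\ge\frac{2tv}{w}+\ell-s\ge v\,\frac{2t+\ell-s}{t-s}\ge v\,\frac{2t+\ell}{t}=cv.
$$

If $w=1$, then $v=1$, $s=t-1$, and no coordinate vanishes on $V$. The sum is at least $t+\ell-s=\ell+1$. Since $\ell\ge t-1$ and $(t,\ell)\ne(2,1)$, we have $\ell\ge2$. Therefore $\ell+1\ge2+\ell/t=c$. ∎

*Proof of Lemma B.1.* Put

$$
G_j'=([X_j]_\alpha,[a_jX]_\alpha),\qquad e=H([X]_\alpha),\qquad \Sigma=\sum_jH(G_j').
$$

Write $\lesssim$ for inequality up to $O(\log(2+p))$. Then $e\lesssim\alpha t\log P$. We first show that

$$
(1+\lambda)e\lesssim\Sigma+\alpha(\lambda t-K)^+\log P. \tag{22}
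$$

This is trivial for $t=0$. There are three other cases.

1. *$t=1$.* Each of the $K$ variables $G_j'$ determines $[X]_\alpha$ up to $O(1)$ bits. So $Ke\lesssim\Sigma$, and $1+\lambda\le K$.

2. *$(K,t)=(3,2)$.* The variable $G_j'$ of either transmitter determines $[X]_\alpha$ up to $O(1)$ bits. If $l$ is the listener, then $2e+H(G_l')\lesssim\Sigma$. This settles $\lambda=1$. Moreover, $G_l'$ and one transmitter's coordinate of $[X]_\alpha$ determine $[X]_\alpha$ up to $O(1)$ bits. So $e\lesssim H(G_l')+\alpha\log P$, which settles $\lambda=2$.

3. *All other $t\ge2$.* Let $\tilde X$ be $[X_T]_\alpha$ plus an independent vector uniform on the unit cube of $\mathbb R^{2t}$. Then $h(\tilde X)=e$. Given $G_j'$, the vector $B_j\tilde X$ lies in a ball of bounded radius, so $h(B_j\tilde X)\le H(G_j')+O(1)$. Lemma C.1 and (20) give $(1+K/t)e\lesssim\Sigma$. Adding $(\lambda-K/t)^+e\lesssim\alpha(\lambda t-K)^+\log P$ proves (22).

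Finally, put $f=H([X]_m\mid[X]_\alpha)$, so that $f\lesssim(m-\alpha)t\log P$. The variable $G_j'$ has entropy $O(1)$ given $G_j$, and also given $[X]_\alpha$. Hence

$$
H(G_j)\ge H(G_j')+H([X_j]_m\mid[X]_\alpha)-O(1).
$$

Summing over $j$ gives $\Sigma+f\lesssim\sum_jH(G_j)$. Combining this with (22), the bound on $f$, and $H([X]_m)\le e+f$ proves the lemma. ∎

## References

[1] R. Wu, V. Prabhakaran, P. Viswanath and Y. Wang, "Interference channels with half-duplex source cooperation," arXiv:1402.0898, 2014.

[2] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[3] A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282.

[4] V. Prabhakaran and P. Viswanath, "Interference channels with source cooperation," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

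[5] I-H. Wang and D. Tse, "Interference mitigation through limited transmitter cooperation," arXiv:1004.5421.

[6] M. Cardone, D. Tuninetti, R. Knopp and U. Salim, "On the Gaussian interference channel with half-duplex causal cognition," arXiv:1304.0604.

[7] V. R. Cadambe and S. A. Jafar, "Degrees of freedom of wireless networks with relays, feedback, cooperation, and full duplex operation," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, 2009.

[8] V. Ntranos, M. A. Maddah-Ali and G. Caire, "Cooperation alignment for distributed interference management," arXiv:1510.01367.

[9] B. Kananian, M. A. Maddah-Ali and B. H. Khalaj, "K-user interference channel with backhaul cooperation: DoF vs. backhaul load trade-off," arXiv:1807.08646.

[10] A. Özgür, O. Lévêque and D. Tse, "Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

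[11] A. S. Avestimehr, S. N. Diggavi and D. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[12] B. Nazer, M. Gastpar, S. A. Jafar and S. Vishwanath, "Ergodic interference alignment," arXiv:0901.4379.

[13] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

[14] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[15] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[16] J. Bennett, A. Carbery, M. Christ and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," arXiv:math/0505065.

[17] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," arXiv:0710.0870.

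[18] D. Kleinbock, "Baker–Sprindžuk conjectures for complex analytic manifolds," arXiv:math/0210369.

[19] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.
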